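# Near-Optimal Learning on Directed Graphs through Distance Diffusion and Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based semi-supervised learning predicts the labels of many nodes from those of a few seeds. Methods that scale to many classes use a *kernel*, which weights the seeds for each node without looking at their labels. For directed graphs, Cohen (2016) proposed *distance diffusion* kernels, based on shortest paths under random edge lengths. She showed how to compute them and assessed their predictions by experiment.

We prove that distance diffusion is a near-optimal learner on every directed graph. Smoothness is measured by the expected directed cut, and the benchmark is the best learner of any kind for the given graph. We use independent lengths whose scales solve a label-free concave program. With $2k$ random seeds, the nearest-seed rule then has error $O(\log n)$ times the benchmark for $k$ seeds. In general no kernel improves this factor. We also give two almost-linear time algorithms that are optimal on every directed graph, up to polylogarithmic factors in error and number of labels. The first builds a kernel for random seeds. The second selects its own seeds and competes with every adaptive active learner.

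## 1 Introduction

In semi-supervised learning (SSL) on a graph, we see the labels of a few nodes and predict the others, assuming that the labeling is smooth. For a labeling $y\in\{0,1\}^V$ of a weighted directed graph, a basic measure of smoothness is the directed cut

$$\operatorname{cut}(y)=\sum_{(u,v)\in E}w_{uv}\,(y_u-y_v)_+ .$$

This measure captures one-sided relations: reputable pages rarely link to spam, but spam may link anywhere. Placing edges in both directions gives the usual undirected cut. On an acyclic graph, the labelings of cut zero are the monotone functions on a partial order.

A *kernel rule* predicts a convex combination of the seed labels, with coefficients that do not depend on the labels. One set of coefficients therefore serves any number of classes. The best known example is label propagation [26], which can degenerate when seeds are sparse [21]. Minimum cut methods [1] are not kernel rules, since they solve a separate problem for each class.

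Cohen [9] introduced reach and distance diffusion kernels as a scalable approach to directed relations. In distance diffusion, each edge receives a random length and each node is labeled by the seeds closest to it. Her theorems bound the error of sketches relative to the exact kernel. They do not say whether the exact kernel predicts well or how to choose the lengths. Active selection of seeds was left for future work.

Most guarantees on prediction concern undirected graphs. Blum et al. [2] and Hanneke [14] bound the error in terms of the cut, without matching lower bounds for each graph. Geodesic nearest neighbors attain minimax rates on manifolds [20]. For online prediction, random spanning trees are nearly optimal when the cut is weighted by effective resistances [7].

For active learning, Guillory and Bilmes [12] bound the error of a chosen seed set, and Cohen-Addad, Lattanzi and Meierhans [10] approximately optimize that bound. Dasarathy, Nowak and Zhu [11] analyze an adaptive method in terms of the structure of the class boundary. Closest to our goal, Cesa-Bianchi et al. [6] give an active learner that is optimal on every tree and leave general graphs open.

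The cuts of an undirected graph can all be approximated by a tree [22]. Directed graphs have no such summary, since reachability alone can encode $\Omega(n^2)$ bits. For them there are interpolation algorithms [16] and minimax regression rates for special orders such as grids [13]. We know of no published learner that is near-optimal, in our sense, on each directed graph.

### 1.1 Contributions

Fix a graph with $n$ nodes and a bound $\Phi$ on the expected cut. Let $\mathrm{OPT}_k(\Phi)$ be the least error that a learner can guarantee on this graph from $k$ random seeds. Let $\mathrm{ACT}_k(\Phi)$ be the same quantity for $k$ adaptive queries. The competing learners have unlimited computation.

#### 1.1.1 Distance diffusion

Give each edge the independent length $\mu_e(1+\xi_e)$, where $\xi_e$ is a standard exponential variable. Choose the scales $\mu$, within an explicit polytope, to *maximize* the expected distance from a random node to the nearest seed. With $2k$ seeds, the nearest-seed rule has error

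$$O(\log n)\cdot\mathrm{OPT}_k(\Phi),$$

up to an arbitrarily small additive term (Theorem 4.2). Here paths may use edges in either direction, and directions enter through the scales. If paths must follow edge directions, the factor is $O(\log^3 n)$ with $O(k\log n)$ seeds (Theorem 4.3). On some graphs every kernel rule loses a factor $\Omega(\log n)$, even with $k^2$ seeds (Theorem 4.4).

#### 1.1.2 Almost-linear time

In time $(n+|E|)^{1+o(1)}$, and without reading labels, we assign each node to one of $O(k\log^4 n)$ random seeds. The error is $O(\log^2 n)\,\mathrm{OPT}_k(\Phi)+O(n^{-2})$ (Theorem 5.4). The algorithm repeatedly halves a set of representatives, using a flow in two copies of the graph. If the flow cannot be routed, its dual yields labelings that are hard for every learner.

#### 1.1.3 Active learning

Adaptivity can help exponentially on directed graphs. On a long directed path with $\Phi=0$, binary search has error at most $2^{-k}$, while $k$ seeds fixed in advance leave error $\Omega(1/k)$. We give an almost-linear time learner that makes $k\log^{O(1)}n$ queries in $O(\log n)$ rounds. On every directed graph its error is $O(\log^4 n)\,\mathrm{ACT}_k(\Phi)+O(n^{-2})$ (Theorem 5.5).

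### 1.2 Overview

Section 2 defines the model. Section 3 turns edge lengths into lower bounds for all learners. Section 4 analyzes distance diffusion, and Section 5 presents the almost-linear time algorithms. Section 6 shows how to compute the scales.

## 2 Model

The input is a directed graph $G=(V,E)$ with $n\ge2$ nodes and positive weights $w$, and a probability distribution $m$ on $V$, the *mass*. We write $\mathbb E_x$ for expectation over $x\sim m$ and put $H=\sum_{j\le n}1/j$. The formula for the cut also applies to real functions $f$, and

$$\operatorname{cut}(f)=\int\operatorname{cut}(\mathbf 1\{f>\theta\})\,d\theta .$$

### 2.1 Labelings and error

A *prior* is a distribution on labelings. It has *budget* $\Phi$ if $\mathbb E\operatorname{cut}(y)\le\Phi$. A learner may be randomized. It knows $G,w,m,\Phi$ but not the prior, and it outputs $\hat y\in[0,1]^V$. Its *error* is the expectation of $\mathbb E_x|\hat y_x-y_x|$.

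We define $\mathrm{OPT}_k(\Phi)$ as the infimum, over learners that see $k\ge1$ independent labeled seeds from $m$, of the largest error on a prior of budget $\Phi$. For $\mathrm{ACT}_k(\Phi)$, the learner instead queries any $k$ nodes adaptively.

The budget is imposed in expectation. With many classes, this corresponds to bounding the average cut of a class. It also covers guarantees for individual labelings: if a learner has error at most $g(\operatorname{cut}(y))$ for all $y$, with $g$ concave and nondecreasing, then $\mathrm{OPT}_k(\Phi)\le g(\Phi)$.

A prior of budget $\Phi'>\Phi>0$ becomes one of budget $\Phi$ if we use it with probability $\Phi/\Phi'$ and otherwise use a constant labeling. Hence, for all $\Phi'$ and all $\Phi>0$,

$$\mathrm{OPT}_k(\Phi')\le(1+\Phi'/\Phi)\,\mathrm{OPT}_k(\Phi),\tag{1}$$

and the same holds for $\mathrm{ACT}_k$.

### 2.2 Distance diffusion

Given scales $\mu_e>0$, a simulation draws lengths $\mu_e\zeta_e$, where the $\zeta_e-1$ are independent exponentials of mean 1. Each node copies the label of its nearest seed, or predicts 0 if it reaches none. This takes one Dijkstra computation. Averaging simulations into a soft label, as in [9], leaves the error unchanged.

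For lengths $\ell$, let $d_\ell$ be the shortest-path distance when edges may be used in both directions. Let $d^+_\ell$ be the distance along directed paths. In the analysis **both are truncated at 1**, and the distance to the empty set is 1. Balls $B(x,r)$ are open.

### 2.3 Feasible lengths

Let $K_\Phi$ be the polytope of all $\ell\in[0,1]^E$ for which some *potential* $p\in[0,1]^V$ satisfies

$$\sum_{(u,v)\in E}w_{uv}\,(\ell_{uv}+p_u-p_v)_+\le2\Phi .\tag{2}$$

Thus length is free where the potential increases, and the remaining length is charged to the budget.

The *lengths of a prior* are $\ell_{uv}=\mathbb E|y_u-y_v|$, with potential $p=\mathbb Ey$. They satisfy $\ell_{uv}+p_u-p_v=2\,\mathbb E(y_u-y_v)_+$. For a prior of budget $\Phi$ we therefore have

$$\ell\in K_\Phi\qquad\text{and}\qquad\Pr[y_x\ne y_z]\le d_\ell(x,z)\ \text{ for all }x,z.\tag{3}$$

## 3 Lower bounds from lengths

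We now go in the other direction, from feasible lengths to a hard prior. The first step is the random partition of Calinescu, Karloff and Rabani [5], with radii that vary from node to node.

**Lemma 3.1.** *Let $d$ be a pseudometric on $V$, and let $r:V\to[0,1]$ satisfy $|r(u)-r(v)|\le d(u,v)$. There is a random family of disjoint cells, each contained in some ball $B(z,r(z))$, such that every $x$ with $r(x)>0$ is padded with probability at least $1/2$. Here $x$ is padded if one cell contains $B(x,r(x)/(10H))$.*

*Proof.* Draw $\beta$ uniformly from $(0,1)$ and order $V$ at random. Put $v$ in the cell of the first $z$ with $d(v,z)<\beta r(z)$, if there is one.

Fix $x$, and let $t=r(x)/(10H)$ and $B=B(x,t)$. For $r(z)>0$, the ball $B(z,\beta r(z))$ meets $B$ exactly when $\beta>\beta_z:=d(z,B)/r(z)$. It contains $B$ when $\beta>\beta_z+2t/r(z)$. If $\beta_z<1$, then $r(x)\le r(z)+d(x,z)<2r(z)+t$, so $r(z)>0.45\,r(x)$.

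The node $x$ is padded if the first ball that meets $B$ contains it. Sort the nodes by $\beta_z$. For any $\beta$ at which the $j$th ball meets $B$, it is the first to do so with probability at most $1/j$. The failure probability is thus at most $H\cdot2t/(0.45\,r(x))=4/9$. ∎

Let $\ell\in K_\Phi$ have potential $p$, and draw the cells for $d_\ell$. For $x$ in a cell $P$, put $b(x)=\frac12d_\ell(x,V\setminus P)$. Give the cells independent fair signs $\sigma_P$ and set $g_x=\sigma_Pb(x)$. Outside the cells, put $b=g=0$. Signed distances of this kind appear in Rao's embedding [23]. Finally, draw $\theta$ uniformly from $[-\frac12,\frac32]$ and set

$$y_x=\mathbf 1\{p_x+g_x>\theta\}.\tag{4}$$

We have $|g_u-g_v|\le d_\ell(u,v)$. Within a cell this is the triangle inequality, and otherwise both $b(u)$ and $b(v)$ are at most $d_\ell(u,v)/2$. By (2), $\mathbb E\operatorname{cut}(y)=\frac12\mathbb E\operatorname{cut}(p+g)\le\Phi$. So (4) is a prior of budget $\Phi$.

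Call $x$ *undecided* if $|\theta-p_x|<b(x)$. Given the cells, this has probability $b(x)$. An undecided node has label 1 exactly when the sign of its cell is positive.

### 3.1 Random seeds

For $a\in(0,1)$, let $r_a(x)$ be the least $\rho\ge0$ with $m\{z:d_\ell(x,z)\le\rho\}\ge a$.

**Lemma 3.2.** *For every $\ell\in K_\Phi$ and $a\in(0,1)$,*

$$\mathbb E_x\,r_a(x)\le80H\,(1-a)^{-k}\,\mathrm{OPT}_k(\Phi).$$

*For a set $S$ of $2k$ independent seeds, $\mathbb E\,d_\ell(x,S)\le160H\cdot\mathrm{OPT}_k(\Phi)$.*

*Proof.* The function $r_a$ is 1-Lipschitz, so we may use (4) with $r=r_a$. Every cell has mass less than $a$, so it misses all $k$ seeds with probability at least $(1-a)^k$. Its sign is then independent of what the learner sees, and each of its undecided nodes incurs error $1/2$. The error at $x$ is therefore at least

$$\tfrac12(1-a)^k\,\mathbb E\,b(x)\ \ge\ \tfrac12(1-a)^k\cdot\tfrac12\cdot\frac{r_a(x)}{20H}.$$

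This gives the first claim. For the second, $a\mapsto r_a(x)$ is the quantile function of the distance from $x$ to one seed. Hence

$$\mathbb E\,d_\ell(x,S)=\int_0^12k(1-a)^{2k-1}\,\mathbb E_xr_a(x)\,da\le80H\cdot\mathrm{OPT}_k(\Phi)\int_0^12k(1-a)^{k-1}da,$$

and the last integral equals 2. ∎

### 3.2 Adaptive queries

An adaptive learner may locate $\theta$ and spend all its queries near that level. We therefore treat each level of the potential separately. This yields a covering statement with an additional term.

**Lemma 3.3.** *Let $m$ be uniform on $U\subseteq V$, let $\ell\in K_\Phi$ have potential $p$, and put $h(x)=\min(p_x,1-p_x)$. For $\gamma\in(0,1]$ there is a nonempty set $\Gamma$ of $O(k\gamma^{-1}\log^3n)$ nodes such that*

$$\mathbb E_x\,d_\ell(x,\Gamma)\le O(\log^2n)\,\mathrm{ACT}_k(\Phi)+\gamma\,\mathbb E_xh(x)+n^{-5}.$$

*Proof.* Start with an arbitrary node in $\Gamma$. For each power of two $\rho\in[n^{-5}/2,1]$, put $t=\rho/(10H)$ and split $U$ into *slabs* $\{x:it/2\le p_x<(i+1)t/2\}$. Keep the slabs that contain a node with $h(x)<2\rho/\gamma$. There are $O(H/\gamma)$ of them.

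Process each kept slab as follows. While some ball $B(z,\rho)$ contains more than a $1/(4k)$ fraction of the slab's remaining nodes, add $z$ to $\Gamma$ and remove those nodes. This stops after $O(k\log n)$ steps, which gives the bound on $|\Gamma|$. Let $Y_\rho$ be the set of nodes remaining in all kept slabs.

Use the prior (4) with $r\equiv\rho$. Give the learner the cells and $\theta$, and let each query reveal the sign of the queried cell. Fix a kept slab with remaining set $Y$. With probability $t/4$, the threshold $\theta$ lies in the interval of this slab, and then all padded nodes of $Y$ are undecided. Their expected mass is at least $m(Y)/2$. The queried cells cover at most $m(Y)/4$ of it, and all other signs remain fair. So the conditional error is at least $m(Y)/8$. The intervals are disjoint, and summing over slabs gives

$$\rho\,m(Y_\rho)\le320H\cdot\mathrm{ACT}_k(\Phi).$$

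Now suppose $x\in U$ has $d_\ell(x,\Gamma)>\max(\gamma h(x),n^{-5})$. Choose $\rho$ with $\rho\le d_\ell(x,\Gamma)<2\rho$. The slab of $x$ was kept and $x$ was not removed, so $x\in Y_\rho$. Therefore

$$\mathbb E_xd_\ell(x,\Gamma)\le\gamma\,\mathbb E_xh(x)+n^{-5}+\sum_\rho2\rho\,m(Y_\rho),$$

and the sum has $O(\log n)$ terms. ∎

## 4 Optimal distance diffusion kernels

Fix the number of seeds and $\epsilon\in(0,1)$. Put $\delta=\epsilon/(2n)$ and $M=K_\Phi+\delta\mathbf 1$. For $\mu\in M$ define

$$\Psi(\mu)=\mathbb E\,d_{\mu\zeta}(x,S),$$

where the expectation is over the node $x$, the seeds $S$ and the multipliers $\zeta$. This is an average of minima of affine functions of $\mu$, so it is concave and continuous. Its tangent planes bound the prediction error.

**Lemma 4.1.** *Take a prior of budget $\Phi$ with lengths $\ell$, and let $\nu=\ell+\delta\mathbf 1$. The error of distance diffusion with scales $\mu\in M$ is at most $\Psi(\mu)+\partial_{\nu-\mu}\Psi(\mu)$, where $\partial$ denotes the directional derivative. If $\mu$ maximizes $\Psi$ over $M$, the error is at most $\Psi(\mu)$. The same holds for directed paths, with $d^+$ in place of $d$.*

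*Proof.* Given $x,S,\zeta$, the truncated distance is the minimum of the constant 1 and the functions $\sum_{e\in P}\mu_e\zeta_e$, over simple paths $P$ from $x$ to $S$. Since $\mu>0$ and $\zeta$ has a density, almost surely a single function $F$ attains the minimum at $\mu$. By dominated convergence,

$$\mathbb E\,F(\nu)=\Psi(\mu)+\partial_{\nu-\mu}\Psi(\mu).$$

If $F$ comes from a path $P$, then $x$ copies the seed at the end of $P$. The labeling is independent of $x,S,\zeta$, and $\zeta_e\ge1$. So the probability of a mistake is at most $\sum_{e\in P}\ell_e\le F(\nu)$. If $F\equiv1$, the bound $F(\nu)$ is trivial. Finally, $\nu\in M$ by (3), so the derivative is nonpositive at a maximizer. ∎

Both parts of the length are used here. The exponential part breaks ties, and the offset ensures that every edge of the chosen path is charged in full. Lengths of exponential-plus-offset form also performed best in the Movielens experiments of [9].

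**Theorem 4.2.** *For every directed graph, mass, $k$ and $\Phi$, let $\mu$ maximize $\Psi$ for $2k$ seeds. On every prior of budget $\Phi$, distance diffusion with scales $\mu$ and $2k$ seeds has error at most*

$$320H\cdot\mathrm{OPT}_k(\Phi)+\epsilon .$$

*Proof.* Write $\mu=\ell+\delta\mathbf 1$ with $\ell\in K_\Phi$. Since $\mathbb E\zeta_e=2$, Jensen's inequality gives

$$\Psi(\mu)\le\mathbb E\,d_{2\mu}(x,S)\le2\,\mathbb E\,d_\ell(x,S)+2\delta n .$$

Apply Lemmas 4.1 and 3.2. ∎

### 4.1 Directed paths

For the asymmetric kernel we convert large directed radii into large undirected radii, using distances to random sets as in Bourgain's embedding [3].

**Theorem 4.3.** *Restrict distance diffusion to directed paths, use $\lceil60k\ln n\rceil$ seeds, and let $\mu$ maximize the corresponding $\Psi$ with $\epsilon=n^{-3}$. On every prior of budget $\Phi$, the error is $O(\log^3n)\,\mathrm{OPT}_k(\Phi)+O(n^{-3})$.*

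*Proof.* As in Theorem 4.2, it suffices to bound $\mathbb E\,d^+_\ell(x,S)$ for $\ell\in K_\Phi$. Let $p$ be a potential for $\ell$ and put $a=1/(20k)$. Let $R(x)$ be the least $s$ with $m\{z:d^+_\ell(x,z)\le s\}\ge a$, and let $U_s=\{x:R(x)\ge s\}$.

Choose $\rho\in(0,1]$ maximizing $\rho\,m(U_\rho)$. Then $m(U_{\rho/2})\le2m(U_\rho)$ and

$$\mathbb E\,d^+_\ell(x,S)\le n^{-3}+\int_0^1m(U_s)\,ds\le2n^{-3}+3\ln n\cdot\rho\,m(U_\rho).$$

It remains to prove that $\rho\,m(U_\rho)=O(\log^2n)\,\mathrm{OPT}_k(\Phi)$.

*Removing hubs.* Let $\lambda(z)=m\{v\in U_{\rho/2}:d^+_\ell(v,z)<\rho/2\}$. Double counting gives $\sum_zm_z\lambda(z)\le a\,m(U_{\rho/2})\le2a\,m(U_\rho)$. Hence $L=\{z\in U_\rho:\lambda(z)\le4a\}$ has mass at least $m(U_\rho)/2$.

*New lengths.* Draw $j$ uniformly from $\{1,\dots,\lceil\log_2n\rceil+1\}$, and put each node of $L$ in a set $A$ independently with probability $2^{-j}$. Let $g$ be either $R$ or $d^+_\ell(\cdot,A)$, each with probability $1/2$. In both cases $g_u-g_v\le\ell_{uv}$ on every edge. Define $\ell'_{uv}=\frac13\mathbb E|g_u-g_v|$ and $p'=(2p+\mathbb Eg)/3$. Then

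$$\ell'_{uv}+p'_u-p'_v=\tfrac23\big(\mathbb E(g_u-g_v)_++p_u-p_v\big)\le\tfrac23(\ell_{uv}+p_u-p_v).$$

So $\ell'\in K_\Phi$. Also $d_{\ell'}(x,v)\ge\frac13\mathbb E|g_x-g_v|$ for all $x,v$.

*Separation.* Fix $x\in L$. If $v\notin U_{\rho/2}$, the choice $g=R$ gives $d_{\ell'}(x,v)\ge\rho/12$. For $v\in U_{\rho/2}$ and $0\le s<\rho/2$, define

$$N_s(v)=\{z\in L:d^+_\ell(v,z)\le s\},\qquad o_s(v)=\frac{|N_s(x)\cap N_s(v)|}{|N_s(x)|}.$$

For a suitable $j$, the set $A$ contains exactly one node of $N_s(x)\cup N_s(v)$ with probability at least $1/8$. That node is uniform, so it lies outside the intersection with probability at least $1-o_s(v)$. In that event, exactly one of $d^+_\ell(x,A)$ and $d^+_\ell(v,A)$ is at most $s$. Thus

$$d_{\ell'}(x,v)\ge\Omega(1/\log n)\int_0^{\rho/2}(1-o_s(v))\,ds .$$

By the definition of $L$, we have $\sum_{v\in U_{\rho/2}}m_vo_s(v)\le4a$ for each $s$. So the nodes $v$ for which $o_s(v)$ averages more than $1/2$ have mass at most $8a$. All other nodes are at distance $\Omega(\rho/\log n)$ from $x$.

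Under $\ell'$ we therefore have $r_{10a}(x)=\Omega(\rho/\log n)$ for all $x\in L$. Since $10a=1/(2k)$, Lemma 3.2 completes the proof. ∎

### 4.2 Tightness

**Theorem 4.4.** *For infinitely many $n$ there are a graph and a number $k$ such that $\mathrm{OPT}_k(1)=O(1/\log n)$, while every kernel rule with $k^2$ seeds has error $\Omega(1)$ on some prior of budget 1.*

*Proof.* Take the hypercube $\{0,1\}^D$ with uniform mass and weight $2^{1-D}$ on both directions of each edge. Let $k=\lceil n^{0.3}\rceil$. For $f=2y-1$, the cut is the total influence $\sum_T|T|\hat f(T)^2$.

There are at most $n^{0.29}$ sets $T$ with $|T|\le D/20$. The low-degree algorithm [18] estimates their Fourier coefficients, each with variance at most $1/k$, and predicts by the sign of the resulting polynomial. By Parseval's identity its error is at most $20\operatorname{cut}(y)/D+n^{0.29}/k$. Hence $\mathrm{OPT}_k(1)=O(1/D)$.

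Now let $y$ be a uniformly random coordinate, which has cut 1. At most $k^2n^{0.29}=o(n)$ nodes are within Hamming distance $D/20$ of a seed. Every other node disagrees with each seed with probability at least $1/20$. Any convex combination chosen independently of $y$ has error at least $1/20$ at those nodes. ∎

## 5 Algorithms in almost-linear time

As in [9], we now take the mass to be uniform on a set $U\subseteq V$. Let $N=|U|$ and $k\le n$, and set

$$\tau=\lceil\log_2n\rceil+1,\qquad q=\tfrac12+\tfrac1{2\tau},\qquad\Lambda=20\tau^3 .$$

We use the following theorem [4]: in a network with $s$ arcs and polynomially bounded integer capacities and costs, an integral minimum-cost circulation can be computed deterministically in time $s^{1+o(1)}$.

### 5.1 Matching through two copies of the graph

Our basic step matches nodes that are likely to share a label. Routing matchings by flows comes from the cut-matching game [15]. The use of a circulation to handle directions is related to the Eulerian reweighting of Lau, Tung and Wang [17].

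The parameters are $\eta\in[n^{-3},2N]$, $\gamma\in[0,1]$ and a current prediction $\hat y\in\{0,1\}^U$. Build a network on $V\cup\{h_1,h_0\}$ with the following arcs:

- each $e\in E$, with capacity $\eta w_e/\Phi$;
- $(v,h_1)$ and $(h_0,v)$ for all $v\in V$, with infinite capacity;
- $(h_1,h_0)$, with capacity $\eta$;
- $(h_1,x)$ if $\hat y_x=1$ and $(x,h_0)$ if $\hat y_x=0$, with capacity $\gamma$.

For a labeling $y$, the capacity leaving $X_y=y^{-1}(1)\cup\{h_1\}$ is

$$C(y)=\eta\,(1+\operatorname{cut}(y)/\Phi)+\gamma\,|y-\hat y|,$$

where $|y-\hat y|$ counts disagreements on $U$. Every set that splits $V$ and has finite outgoing capacity is of the form $X_y$. For $\Phi=0$, read $w/0=\infty$ and $0/0=0$.

Round the finite capacities up to multiples of $2^{-b}$, where $b=O(\log n)$ and $2^{-b}\le\eta/(|E|+n+1)$. The capacity leaving $X_y$ then lies between $C(y)$ and $2C(y)$.

Given disjoint sets $A,B\subseteq U$, the procedure **Match**$(A,B)$ has three steps.

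1. Take two copies of the network. Add an arc $(x^2,x^1)$ of capacity 1 and profit 1 for each $x\in A$. Add an arc $(x^1,x^2)$ of capacity 1 for each $x\in B$. Compute a circulation of maximum profit.
2. Round it bit by bit, as in [8] but with random signs. For $j=b,\dots,1$, the arcs whose flow is an odd multiple of $2^{-j}$ form an undirected graph with even degrees. Split this graph into cycles and push $2^{-j}$ around each in a random direction.
3. Let $A'\subseteq A$ and $B'\subseteq B$ be the nodes whose added arcs carry flow. Decompose the flow in the first copy into paths and cycles. Return the bijection $A'\to B'$ given by the paths.

Step 2 preserves the expected flow on each arc and rounds it to an adjacent integer. In step 1 we may truncate capacities at $N$, because cycles without profit can be discarded. The endpoints in step 3 are found in near-linear time with dynamic trees [25, 15]. So Match takes time $(n+|E|)^{1+o(1)}$.

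**Lemma 5.1.** *For every labeling $y$, the expected number of matched pairs with different labels is at most $6C(y)$.*

*Proof.* Let $F_i$ be the flow leaving $X_y$ within copy $i$, so $\mathbb EF_i\le2C(y)$. At most $F_1$ pairs have labels $(1,0)$. The number of pairs with labels $(0,1)$ exceeds the number with labels $(1,0)$ by $\sum_{x\in B'}y_x-\sum_{x\in A'}y_x$. This difference is the net flow out of $X_y$ within the second copy, so it is at most $F_2$. The total is at most $2F_1+F_2$. ∎

### 5.2 Halving the representatives

> **Algorithm Halve**$(W,T)$
>
> **Input:** a set $W\subseteq U$ and a number of levels $T\le\tau$.
>
> Initially every $x\in W$ is active and is its own representative. For $t=0,\dots,T-1$:
>
> 1. Each current representative survives independently with probability $q$.
> 2. Let $B$ be the active nodes whose representative survived, and let $A$ be the other active nodes.
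> 3. Run Match$(A,B)$. Each matched node of $A$ adopts the representative of its partner. Unmatched nodes of $A$ are *dropped* and cease to be active.

After $t$ levels, each representative serves at most $2^t$ active nodes. The final representatives form an independent sample of $W$ at rate $q^T\le e\,2^{-T}$.

**Lemma 5.2.** *For every labeling $y$, the expected number of nodes that finish active and disagree with their representative is at most $6eT\,C(y)$.*

*Proof.* Let $I_t$ count the active nodes that disagree after $t$ levels. Each of them lies in $B$ with probability $q$, and then passes its disagreement to at most one partner. Every other new disagreement comes from a matched pair with different labels. So $\mathbb EI_{t+1}\le(1+1/\tau)\,\mathbb EI_t+6C(y)$, and $I_0=0$. ∎

It remains to bound the number of dropped nodes. A *clustering* is a map $c:U\to V$, and its clusters are its fibers. It is *affordable* for a prior if

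$$\mathbb E\,\big|\{x\in U:y_x\ne y_{c(x)}\}\big|\le\mathbb E\,C(y).$$

The clustering may depend on the prior, and the algorithm never computes it.

**Lemma 5.3.** *Fix the state at the start of level $t$. Call a cluster small if it has fewer than $2^t\Lambda$ active nodes. Suppose every prior has an affordable clustering with at most $J$ active nodes in small clusters. Then the expected number of nodes dropped at this level is at most $J+|W|n^{-10}$.*

*Proof.* First fix the survival coins, and let $P^*$ be the maximum profit. The expected number of dropped nodes is $|A|-P^*$. By linear programming duality and total unimodularity, there are integer node potentials $\varphi$ with

$$P^*=\sum_{\text{arcs}}\text{capacity}\cdot\big(\text{profit}+\varphi(\text{tail})-\varphi(\text{head})\big)_+ .$$

Let $\varphi_i$ be the potential on copy $i$, and let $Z=\{v\in V:\varphi_1(v)>\varphi_2(v)\}$. Let $\mathcal Y$ be the multiset of nonconstant labelings $\mathbf 1\{\varphi_i>\theta\}$ of $V$, for $i=1,2$ and integer $\theta$.

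The added arcs contribute at least $|A\setminus Z|+|B\cap Z|$ to the sum. The arcs within the copies contribute the total capacity leaving the level sets, which is at least $\sum_{y\in\mathcal Y}C(y)$. Therefore

$$|A|-P^*\le|A\cap Z|-|B\cap Z|-\sum_{y\in\mathcal Y}C(y).\tag{5}$$

Now average over the coins. Give each labeling a probability proportional to its expected multiplicity in $\mathcal Y$. If $\mathcal Y$ is always empty, take any prior. Let $c$ be the clustering promised for this prior. It does not depend on the outcome of the coins.

Let $\Delta$ count the nodes $x\in U$ that $Z$ separates from $c(x)$. Each such pair is also separated by a member of $\mathcal Y$. Affordability gives

$$\mathbb E\Delta\le\mathbb E\sum_{y\in\mathcal Y}C(y).\tag{6}$$

Let $Q$ be the active part of a cluster that is not small. Each coin affects at most $2^t$ nodes of $Q$, so Hoeffding's inequality gives

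$$\Pr\big[|A\cap Q|>|B\cap Q|\big]\le\exp\big(-|Q|/(2\tau^22^t)\big)\le n^{-10}.$$

If $|A\cap Q|\le|B\cap Q|$, then

$$|A\cap Z\cap Q|-|B\cap Z\cap Q|\le\min(|Q\cap Z|,\,|Q\setminus Z|),$$

which is at most the contribution of $Q$ to $\Delta$. For every other cluster, bound the left side by $|Q|$. Summing over clusters gives

$$\mathbb E\big[|A\cap Z|-|B\cap Z|\big]\le\mathbb E\Delta+J+|W|n^{-10}.$$

Combine this with (5) and (6). ∎

### 5.3 Random seeds

**Theorem 5.4.** *Given $G,w,U,k,\Phi$ and $O(k\log^4n)$ random seeds, a randomized algorithm assigns each node of $U$ to a seed in time $(n+|E|)^{1+o(1)}$, without reading labels. On every prior of budget $\Phi$, copying the assigned seed has error*

$$O(\log^2n)\,\mathrm{OPT}_k(\Phi)+O(n^{-2}).$$

*Proof.* Set $\gamma=0$ and $T=\max(0,\lfloor\log_2(N/(2k\Lambda))\rfloor)$. Run Halve$(U,T)$ for every power of two $\eta\in[n^{-3},2N]$, using the same survival coins. Return the run with the smallest $\eta$ that drops no node. If there is none, return any assignment.

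*The representatives are seeds.* Draw their number from $\mathrm{Bin}(N,q^T)$ and take that many distinct seeds, in order of appearance. Draw the coins of every other node conditioned on its not surviving all levels. This gives the coins their correct law. Since $Nq^T\le11k\Lambda$, the Chernoff and coupon collector bounds show that $O(k\Lambda\log n)$ seeds suffice with probability $1-O(n^{-3})$.

*Affordable clusterings.* Take any prior, with expected cut $\Phi'$ and lengths $\ell$, and let $r=r_{1/(2k)}$. We cluster as in facility location rounding [24]. Scan $U$ by increasing $r$, and make $x$ a center if all earlier centers are farther than $2r(x)$. Let $c(x)$ be a nearest center, so $d_\ell(x,c(x))\le2r(x)$.

Two centers $z,z'$ are more than $2\max(r(z),r(z'))$ apart. So the cluster of $z$ contains all nodes of $U$ within distance $r(z)$, and there are at least $N/(2k)$ of them. By (3) and Lemma 3.2,

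$$\mathbb E\,\big|\{x\in U:y_x\ne y_{c(x)}\}\big|\le320HN\cdot\mathrm{OPT}_k(\Phi').$$

Let $\eta^*$ be the least power of two that is at least $\max(n^{-3},320HN\cdot\mathrm{OPT}_k(\Phi))$. By (1), the clustering is affordable for $\eta=\eta^*$. If $\Phi=0<\Phi'$, this holds because the expected cost is infinite.

*Error.* If $\eta^*>2N$, the claimed bound is trivial. Otherwise, in the run with $\eta^*$, Lemma 5.3 applies with $J=0$ until the first drop. That run therefore drops a node with probability at most $\tau n^{-9}$. When it drops none, the returned run has $\eta\le\eta^*$. By Lemma 5.2, all these runs together have at most

$$\sum_{\eta\le\eta^*}6eT\cdot2\eta=O(\eta^*\log n)$$

expected disagreements. Divide by $N$ and add the failure probabilities. There are $O(\log^2n)$ calls to Match. ∎

### 5.4 Active learning

We now use the arcs of capacity $\gamma$, which tie the network to the current prediction. They absorb the additional term in Lemma 3.3. Each round then halves the error, up to an additive term governed by the optimum.

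**Theorem 5.5.** *Given $G,w,U,k,\Phi$, a randomized learner runs in time $(n+|E|)^{1+o(1)}$ and makes $O(k\log^{12}n)$ expected queries in $O(\log n)$ rounds. On every prior of budget $\Phi$, its error is*

$$O(\log^4n)\,\mathrm{ACT}_k(\Phi)+O(n^{-2}).$$

*Proof.* Let $\gamma=c_0/\tau^3$ for a small constant $c_0$. Let $k'=O(k\log^6n)$ be the bound on $|\Gamma|$ in Lemma 3.3. Start with $\hat y=0$ and perform $4\tau$ rounds as follows.

> For each power of two $\eta\in[n^{-3},2N]$, start with $W=U$ and perform $11\tau$ phases. While $W$ is nonempty, a phase runs Halve$(W,T)$ with $T=\max(0,\lfloor\log_2(|W|/(2k'\Lambda))\rfloor)$. It records the representatives of the nodes that finish active and replaces $W$ by the dropped nodes.
>
> Take the smallest $\eta$ for which $W$ ends empty. Query its representatives and let the new $\hat y$ copy their labels. If there is no such $\eta$, keep $\hat y$.

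A phase produces at most $4ek'\Lambda=O(k\log^9n)$ representatives in expectation. There are $O(\log^3n)$ phases in all, which gives the query and time bounds.

Fix a round. Take any prior, with lengths $\ell$ and potential $p$, and apply Lemma 3.3 with its expected cut as the budget. Cluster each node to a nearest member of $\Gamma$. For every fixed $\hat y$,

$$\sum_{x\in U}\min(p_x,1-p_x)\le\mathbb E|y-\hat y| .$$

By (1) and (3), this clustering is affordable for a power of two $\eta^*\ge n^{-3}$ that depends on neither the prior nor $\hat y$ and satisfies

$$\eta^*=O\big(N\log^2n\cdot\mathrm{ACT}_k(\Phi)+n^{-3}\big).$$

As before, we may assume $\eta^*\le2N$.

There are at most $k'$ clusters, so for $\eta=\eta^*$ Lemma 5.3 applies with $J=k'2^t\Lambda$. The expected number of nodes dropped in a phase is at most

$$\sum_{t<T}\big(k'2^t\Lambda+|W|n^{-10}\big)\le\tfrac23|W| .$$

Hence $W$ ends empty except with probability $N(2/3)^{11\tau}\le n^{-5}$.

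Let $\hat y'$ be the next prediction. Sum Lemma 5.2 over all phases and all $\eta\le\eta^*$. For each labeling $y$, given $\hat y$, we obtain

$$\mathbb E|\hat y'-y|\le O(\eta^*\log^2n)\big(1+\operatorname{cut}(y)/\Phi\big)+O(\gamma\tau^3)\,|\hat y-y|+n^{-4}.$$

Choose $c_0$ so that the coefficient of $|\hat y-y|$ is at most $1/2$. After $4\tau$ rounds, the initial error contributes at most $n^{-3}$ and the other terms at most double. Average over the prior and divide by $N$. ∎

## 6 Parameter setting

The scales in Section 4 depend on the graph, the mass, $k$ and $\Phi$, but not on labels. An approximate maximizer of $\Psi$ is enough.

**Lemma 6.1.** *Scales that meet the bounds of Theorems 4.2 and 4.3, up to an additional $\epsilon$, can be computed with probability $1-1/n$ in time polynomial in the input size, $k$ and $1/\epsilon$.*

*Proof.* Let $\Psi^*=\max_M\Psi$ and suppose $\Psi(\mu)\ge\Psi^*-\alpha^2$, where $0<\alpha\le\delta/2$. Given a prior, define $\nu$ as in Lemma 4.1 and put $\mu'=\mu+\alpha(\nu-\mu)$. By concavity,

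$$\partial_{\nu-\mu'}\Psi(\mu')\le(1-\alpha)\,\frac{\Psi(\mu')-\Psi(\mu)}{\alpha}\le\alpha .$$

So the error with scales $\mu'$ is at most $\Psi^*+\alpha$. Since $|\mu'_e/\mu_e-1|\le\alpha/\delta$, the laws of $\mu_e\zeta_e$ and $\mu'_e\zeta_e$ have total variation distance $O(\alpha/\delta)$. The error with scales $\mu$ is therefore at most $\Psi^*+O(\alpha(|E|+1)/\delta)$, and an inverse-polynomial $\alpha$ suffices.

One simulation gives an unbiased supergradient of $\Psi$, namely the gradient of the function $F$ in Lemma 4.1. Its expected squared norm is $O(|E|)$. Projected stochastic gradient ascent over the pairs $(\ell,p)$ satisfying (2) reaches expected suboptimality $\alpha^2/n$ in polynomial time. Markov's inequality completes the proof. ∎

## 7 Conclusion

On every directed graph, distance diffusion with suitable independent lengths is within a logarithmic factor of the best learner, using twice as many seeds. Guarantees within polylogarithmic factors, for both random and adaptively chosen seeds, are attainable in almost-linear time.

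Our benchmark bounds the cut in expectation. We do not compare with the minimax error under a bound that every labeling must satisfy, which can be smaller. The fast algorithms rely on theoretical flow solvers, and they output assignments rather than lengths. It remains open whether near-optimal independent lengths can be found in almost-linear time, and whether reach diffusion has a similar guarantee.
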